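# The Limits of Retraining Learned Reward Functions: A Round of $n$ Labels Buys $\ln n$ Nats of Safe Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy optimized against a learned reward model can have high regret even when the model has low test error. The usual remedy is to label the policy's outputs, retrain the model, and repeat. We determine what this remedy achieves, and show that no efficient method achieves more in the worst case. Suppose that the initial data covers a good policy at KL divergence $K$ from the reference policy. With $k$ rounds of $n$ labels, iterated KL-regularized optimization has regret about $K/(k\ln n)$, in any MDP and with any accurate supervised learner. Under a standard hardness assumption for noisy parities, we prove a lower bound for **all** efficient learners that matches this rate, including its leading constant. The bound holds for rewards that are thresholds of linear functions, and for learners that have optimal demonstrations and enough time to try every action. A learner with unlimited computation needs no rounds at all on the same problems. We also show that, up to factors polynomial in the model dimension, $|\mathcal A|^{1/k}$ labels per round are necessary and sufficient for low regret. Consequently, $k+1$ rounds can succeed where every efficient $k$-round method fails almost completely.

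## 1 Introduction

When a task is too complex for a hand-written reward function, one can fit a reward model to human feedback and optimize a policy against it (Christiano et al., 2017). The optimizer then moves towards behavior on which the model was never tested. Fluri et al. (2025) showed that this can produce high regret despite low test error, with or without regularization. They call this an *error-regret mismatch*, and ask whether inductive biases, ensembles, implicit reward models or online data can remove it.

Theory and practice answer differently. In theory, *pessimism* solves the problem without further feedback, as soon as the data covers one good policy. In practice, the reward model is retrained repeatedly on the outputs of the current policy (Bai et al., 2022). Each round requires a new labeling campaign and a new training run. It is therefore important to know how many rounds are needed, and whether a better algorithm or a larger dataset could replace them.

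As an illustration, consider a chatbot that is trained with a large collection of expert answers. A first batch of $n$ labels exposes every kind of bad answer that the chatbot gives with probability well above $1/n$. We can then safely raise the probability of any answer by a factor of nearly $n$, which is a move of $\ln n$ nats. The move brings up new kinds of bad answers that were previously too rare to be labeled. One might hope to eliminate these in advance by comparing them with the expert answers. We prove that this is possible statistically, but in general impossible in polynomial time.

We establish the following results.

1. In every MDP, $k$ rounds of retraining to error $\epsilon$ give regret about $K/(k\ln(1/\epsilon))$. Only one good policy has to be covered by the data (Theorem 3.1).
2. In contextual bandits, an error of order $|\mathcal A|^{-1/k}$ suffices for low regret (Proposition 3.2).
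3. Every efficient learner with somewhat fewer than $|\mathcal A|^{1/k}$ labels per round has regret close to $1$. This follows from the existence of one-way functions for a purpose-built reward class (Theorem 4.2), and from the hardness of noisy parities for linear threshold rewards (Theorem 4.3).
4. The best regret of an efficient learner is
$$
(1\pm o(1))\cdot\min\Big\{1,\ \frac{K}{k\ln n}\Big\},
$$
and iterated KL-regularized optimization attains it (Theorem 5.2).

Thus, in the worst case, doubling the number of rounds is worth as much as *squaring* the number of labels per round. The lower bounds place no restriction on the form of the learner, so they cover all the remedies listed above. Section 6 extends the analysis to preference feedback.

### 1.1 Related work

**Upper bound results.** Pessimistic methods compete with any policy covered by the data (Rashidinejad et al., 2021; Xie et al., 2021; Zhan et al., 2024). Joshi et al. (2025), building on Syed and Schapire (2007), obtain such a guarantee from demonstrations alone. For general reward classes, these methods search over all plausible rewards. Regularizing with the $\chi^2$-divergence avoids this search when density ratios with respect to the data are available (Huang et al., 2025; Laidlaw et al., 2025). Dandapanthula et al. (2026) optimize the query distribution for a single round of relabeling.

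Song et al. (2023) proposed mixing offline and on-policy data to avoid the computational cost of pessimism. Related hybrid methods are analyzed by Zhou et al. (2024), Gao et al. (2024) and Xiong et al. (2024). Our Theorem 3.1 belongs to this line and uses the standard mirror descent argument (Geist et al., 2019). It adds a treatment of large steps, which produces the factor $\ln(1/\epsilon)$ that we show to be optimal.

**Lower bound results.** The negative results of Fluri et al. (2025) concern a fixed optimizer and an adversarial reward model. Kalai and Kanade (2021) show that learning under arbitrary covariate shift, with abstention, is equivalent to learning with one-sided noise. Golowich et al. (2024) separate exploration from regression cryptographically, and Foster et al. (2025) bound the computation needed to explore with a language model. Swamy et al. (2025) attribute the benefit of online fine-tuning to a gap between generation and verification. We know of no earlier trade-off between feedback rounds and regret that applies to all efficient learners.

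**Techniques.** Secrets that must be uncovered in sequence appear in parallel optimization (Nemirovski, 1994), in parallel boosting (Karbasi and Larsen, 2024; Lyu et al., 2024), and in Blum's (1994) separation of learning models. Hardness for halfspaces via parities or low-degree decryption goes back to Kalai et al. (2008) and Klivans and Sherstov (2009). Tiegel (2023) represents a periodic function on its typical range by a polynomial threshold. We also use the polynomial designs of Nisan and Wigderson (1994), the rational approximation method of Beigel et al. (1995), and encryption by noisy parities (Gilbert et al., 2008).

## 2 Preliminaries

We consider a finite MDP $\langle\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma\rangle$ with rewards in $[0,1]$ and $\gamma\in[0,1)$, and write $A=|\mathcal A|$. The case $\gamma=0$ is a *contextual bandit*, whose states and actions may be read as prompts and responses.

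A policy $\pi$ induces the distribution and the value
$$
D^\pi(s,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr\nolimits_\pi(s_i=s,\ a_i=a),\qquad V_R(\pi)=\mathbb E_{D^\pi}[R].
$$
The *regret* of $\pi$ against a policy $\pi^*$ is $\mathrm{Reg}(\pi)=V_R(\pi^*)-V_R(\pi)$. For optimal $\pi^*$, dividing by $\max V_R-\min V_R\le1$ gives the normalized regret of Fluri et al. (2025). The divergence between two policies is
$$
\mathrm{KL}(\pi\|\pi')=\frac1{1-\gamma}\,\mathbb E_{(s,a)\sim D^\pi}\Big[\ln\frac{\pi(a\mid s)}{\pi'(a\mid s)}\Big].
$$

### 2.1 Problem formalization of RL with repeated reward learning

We start from a reference policy $\pi_0$ with full support, and a data distribution $D$ on $\mathcal S\times\mathcal A$ that we can only sample. Two parameters describe the position of $\pi^*$:
$$
D^{\pi^*}\le C\cdot D,\qquad \mathrm{KL}(\pi^*\|\pi_0)\le K .
$$
The first condition says that the data covers $\pi^*$. Something of this kind is necessary, since a single rewarding action cannot be found with far fewer than $A$ labels if nothing points to it. We assume nothing about the coverage of bad policies. For uniform $\pi_0$ one can always take $K=\ln A/(1-\gamma)$.

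*Iterated RLHF* with weight $\lambda>0$ performs two steps in each round $t=1,\dots,k$.

**Reward learning.** Train a model $\hat R_t$ with values in $[0,1]$ on the mixture $D_t=\frac12D+\frac12D^{\pi_{t-1}}$. We assume only that
$$
\mathbb E_{D_t}\,|\hat R_t-R|\le\epsilon. \tag{1}
$$

**Policy optimization.** Compute the soft-optimal policy
$$
\pi_t\in\arg\max_\pi\ V_{\hat R_t}(\pi)-\lambda\,\mathrm{KL}(\pi\|\pi_{t-1}). \tag{2}
$$
In a contextual bandit this is $\pi_t\propto\pi_{t-1}\,e^{\hat R_t/\lambda}$.

### 2.2 Efficient learners

Our lower bounds use the most favorable data distribution. A *demonstration instance* is a contextual bandit with uniform $\pi_0$, together with a policy $\pi^*$ of value $1$ and the data distribution $D=D^{\pi^*}$. In particular, $C=1$.

**Definition 2.1.** A *$(k,n)$-learner of size $T$* is a randomized circuit with $T$ gates that proceeds as follows.

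1. It reads up to $T$ independent samples $(s_i,a_i)\sim D$, with their rewards.
2. In each of $k$ rounds, it submits $n$ pairs $(i,a)$ and receives the labels $R(s_i,a)$. The pairs may depend on everything it has seen earlier.
3. It receives a fresh state $s\sim\mu_0$ and outputs an action.

Its expected regret is one minus the expected reward of this action. Its random bits may have any bias.

The learner may depend on the reward class, and need not form a reward model. Our main example is the class of *linear threshold rewards*
$$
R(s,a)=\mathbf 1\big[\langle\theta,\phi(s,a)\rangle>\theta_0\big],
$$
where $\phi:\mathcal S\times\mathcal A\to\{0,1\}^N$ is a known feature map. This is a linear verifier on top of fixed features.

Supervised learning is easy for this class. It has at most $2^{N^2}$ members for $N\ge2$ (Muroga, 1971), and linear programming finds a member that fits $n$ labeled samples. By a union bound, its error exceeds $u$ with probability at most $2^{N^2}e^{-nu}$. Hence (1) holds in expectation, on every distribution, with
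$$
\epsilon=N^2/n. \tag{3}
$$

## 3 Low training error guarantees low regret after retraining

We begin with general MDPs and an arbitrary reward learner.

**Theorem 3.1.** *Let $\zeta=2\lambda(e^{1/\lambda}-1)\epsilon$. Under (1), iterated RLHF satisfies*
$$
\frac1k\sum_{t=1}^k\mathrm{Reg}(\pi_t)\le\frac{\lambda K}{k}+2C\epsilon+\zeta,
\qquad
\mathrm{Reg}(\pi_k)\le\frac{\lambda K}{k}+2C\epsilon+k\zeta .
$$
*If (1) holds in expectation, then so do these bounds.*

The proof is in Appendix A.1. The two halves of $D_t$ have different roles. The on-policy half limits how much the optimizer can gain from overestimated rewards. The fixed half prevents the model from underestimating $\pi^*$.

With $\lambda=1$, an error of order $L/C$ gives average regret $L$ after $O(K/L)$ rounds. This error requirement does not depend on the size of the MDP. By contrast, the one-round guarantee of Fluri et al. (2025, Proposition 3.2) needs an error proportional to $\min_{s,a}D(s,a)$.

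A more accurate model permits larger steps. For $1/\lambda=(1-\delta)\ln(1/\epsilon)$, the first bound is at most
$$
\frac{K/k+2\epsilon^{\delta}}{(1-\delta)\ln(1/\epsilon)}+2C\epsilon .
$$

In contextual bandits, the regret can be made much smaller once $k\ln(1/\epsilon)$ exceeds $\ln A$.

**Proposition 3.2.** *In a contextual bandit, there is a choice of data-collection policies $\pi_0,\dots,\pi_{k-1}$ and of an output policy $\hat\pi$, each computed from the preceding reward models, for which (1) implies*
$$
\mathrm{Reg}(\hat\pi)\le2\sqrt{k\epsilon A^{1/k}}+2kC\epsilon .
$$
*The statement also holds in expectation.*

The proof is in Appendix A.2. We sample uniformly among the actions that no model has rejected so far. This set cannot shrink by a factor greater than $A^{1/k}$ in every round. In a round where it shrinks less, the surviving actions are well covered by that round's training data.

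## 4 Error-regret mismatch for efficient learners

The preceding algorithms make little use of $D$. We now show that no efficient algorithm can make substantially better use of it. The result for linear threshold rewards rests on the subexponential hardness of learning parity with noise (LPN).

**Assumption 4.1.** There are constants $\rho\in(0,\frac12)$ and $\beta\in(\frac12,1)$ such that the following holds for all large $d$. Let $z\in\{0,1\}^d$ be uniform. No circuit of size $2^{d^\beta}$ distinguishes, with advantage $1/d$, between uniform strings and independent samples
$$
(x,\ \langle z,x\rangle+e\bmod2),\qquad x\sim\mathrm{Unif}\{0,1\}^d,\quad e\sim\mathrm{Bernoulli}(\rho).
$$

The best known attacks take time $2^{O(d/\log d)}$ (Blum et al., 2003). If the reward class may be designed for the purpose, a much weaker assumption is enough. Both of the following theorems concern learners whose label budget satisfies
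$$
1\le n\le\frac{\delta}{k}\,(\delta A)^{1/k}. \tag{4}
$$

**Theorem 4.2.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\delta\in(0,\frac16)$, and let $k\ge1$, $\ln A$ and $T$ be polynomially bounded functions of $d$. For all large $d$ there is a reward class with $A$ actions such that:*

1. *a polynomial-time algorithm learns the class from $n$ samples of any distribution, with expected error at most $(k+1)/n$;*
2. *every $(k,n)$-learner of size $T$ that satisfies (4) has expected regret at least $1-6\delta$ on some demonstration instance with a reward from the class.*

**Theorem 4.3.** *Under Assumption 4.1 there is $\kappa>0$ with the following property. Fix $\delta\in(0,\frac16)$, let $N$ be large, and let $T=\exp((\ln N)^{1+\kappa})$. For all $1\le k\le(\ln N)^\kappa$ and $A\le T$, there is a feature map into $\{0,1\}^N$, computable in time $\mathrm{poly}(N)$, such that every $(k,n)$-learner of size $T$ that satisfies (4) has expected regret at least $1-6\delta$ on some demonstration instance with a linear threshold reward.*

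The proofs are in Appendix B. The size $T$ is superpolynomial in $N$. When $A$ is polynomial in $N$, the learner can therefore fit threshold rewards and maximize them by exhaustive search. Neither supervised learning nor policy optimization is the obstacle.

The idea is as follows. Every prompt contains $k+1$ encrypted tests, each under its own key. The demonstrated response passes all of them. Any other response passes a given test with probability about $A^{-1/k}$. A learner that lacks the $j$-th key cannot find a new response that passes the $j$-th test. Labels of responses that fail this test say nothing about later keys. So each round reveals at most one key, and the last key stays hidden.

To express this reward as a linear threshold, we use ciphertexts that can be decrypted by a low-degree polynomial, with rare exceptions. The reward accepts these exceptions. A learner that treats unlabeled responses as negative examples therefore faces a noisy learning problem, while a learner that asks for labels does not.

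Combining the upper and lower bounds gives a strict hierarchy.

**Corollary 4.4.** *Under Assumption 4.1, fix $k\ge1$, $\delta\in(0,\frac16)$ and an integer $b>2k(k+1)$. Let $A=N^b$, and let $n$ be the largest integer satisfying (4). On the instances of Theorem 4.3, a polynomial-time $(k+1,n)$-learner has expected regret $o(1)$. Every polynomial-time $(k,n)$-learner has expected regret at least $1-6\delta$ on one of them.*

*Proof.* The second claim is Theorem 4.3. For the first, apply Proposition 3.2 with (3). Since $n=\Theta(N^{b/k})$, we have $\epsilon A^{1/(k+1)}=O(N^{2-b/(k(k+1))})=o(1)$. ∎

## 5 The optimal regret of efficient reward learning

The obstruction in Section 4 is purely computational, as the following known result shows. We recall its short proof in Appendix C.

**Proposition 5.1** (Joshi et al., 2025). *Let $\mathcal F$ be a finite class of $\{0,1\}$-valued rewards. There is a learner that reads $n$ demonstrations, requests no labels, and has expected regret at most $\log_2|\mathcal F|/n$ on every demonstration instance with $R\in\mathcal F$.*

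We can now state the main result, which determines the optimal regret to leading order.

**Theorem 5.2.** *Under Assumption 4.1 there is $\kappa>0$ with the following property. Fix $\delta\in(0,1)$, let $N$ be large, and let $T=\exp((\ln N)^{1+\kappa})$. Let $k\ge1$, $K\ge1$ and $N^{12/\delta}\le n\le T^{1/(2k)}$, and set*
$$
L^*=\min\Big\{1,\ \frac{K}{k\ln n}\Big\}.
$$
*Consider demonstration instances that have a linear threshold reward in $N$ features and satisfy $\mathrm{KL}(\pi^*\|\pi_0)\le K$.*

*(a) On every such instance, iterated RLHF with $k$ rounds, $n$ labels per round and $1/\lambda=(1-\delta/3)\ln n$ has expected regret at most $(1+\delta)L^*$.*

*(b) There is a feature map, computable in time $\mathrm{poly}(N)$ and with $A\le n^{2k}$, for which every $(k,n)$-learner of size $T$ has expected regret at least $(1-\delta)L^*$ on some such instance.*

*(c) On every such instance, a learner of unbounded size has expected regret at most $N^2/n$, from $n$ demonstrations and no rounds of labeling.*

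The proof is in Appendix C. Given the features, the algorithm in (a) runs in time polynomial in $N$, $n$ and $A$. For constant $k$ and polynomial $n$, it is therefore one of the learners covered by (b).

Parts (b) and (c) show that limited computation changes the dependence on the data from $1/n$ to $1/\ln n$. Parts (a) and (b) show that an ordinary KL penalty is minimax optimal among efficient methods, provided that it is recentered in every round and has weight about $1/\ln n$.

## 6 Error-regret mismatch in RLHF

In RLHF, feedback usually consists of comparisons. In the Bradley–Terry model, $a$ is preferred to $a'$ in state $s$ with probability $\sigma(R(s,a)-R(s,a'))$, where $\sigma$ is the logistic function. Write $p_R(\cdot\mid s,a,a')$ for the law of this choice.

A comparison can be simulated from two labels. Theorems 4.3 and 5.2(b) therefore apply to learners that request $n/2$ comparisons per round, including those that optimize an implicit reward model. A fixed dataset of $n/2$ comparisons between responses of $\pi_0$ counts as one round.

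The upper bound also carries over, with a different constant.

**Proposition 6.1.** *Consider a contextual bandit in which $D$ has state marginal $\mu_0$. In round $t$, draw $(s,a)\sim D_t$ and, independently given $s$, $a'\sim\pi_{t-1}(\cdot\mid s)$. Suppose that, in place of (1),*
$$
\mathbb E\Big[D_{\mathrm{KL}}\big(p_R(\cdot\mid s,a,a')\,\|\,p_{\hat R_t}(\cdot\mid s,a,a')\big)\Big]\le\epsilon<1 .
$$
*Then the update (2) with $1/\lambda=\frac15\ln(1/\epsilon)$ satisfies*
$$
\frac1k\sum_{t=1}^k\mathrm{Reg}(\pi_t)\le\frac{5K/k+20\,\epsilon^{1/10}}{\ln(1/\epsilon)}+8C\sqrt\epsilon .
$$

The proof is in Appendix A.3.

## 7 Discussion

Once the data covers a good policy, retraining removes error-regret mismatch in every MDP, using only an accurate supervised learner. Progress comes at a rate of about $\ln n$ nats per round. Under Assumption 4.1, no efficient method has a better worst-case rate, even for a linear verifier and perfect demonstrations. In particular, the statistical guarantees of pessimism cannot in general be obtained efficiently with a few rounds of feedback.

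### 7.1 Limitations and future work

The lower bounds are conditional on cryptographic assumptions, and they use adversarial features and large weights. Natural reward models may be easier. For linear threshold rewards, the proof covers up to $(\ln N)^\kappa$ rounds, and the sharp constant requires $n$ to be a large power of $N$. Theorem 4.2 covers polynomially many rounds, but for an artificial class.

Our learners label arbitrary responses to sampled prompts. We have not treated prompts that the learner writes itself. They also know $D$ only through samples, as is the case for human-written data. If the density of $D$ is available, the regularization methods of Section 1.1 apply.

Finally, the upper bounds assume exact policy optimization, and we have not determined the leading constant for noisy comparisons. It would also be useful to identify structural conditions on reward models under which a round is worth more than $\ln n$ nats.

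## Impact statement

This work is theoretical. It indicates that, for limiting reward hacking, frequent rounds of oversight can be worth much more than a single large dataset.

## References

- Bai, Y., et al. (2022). Training a helpful and harmless assistant with reinforcement learning from human feedback. arXiv:2204.05862.
- Beigel, R., Reingold, N., Spielman, D. (1995). PP is closed under intersection. *JCSS*.
- Blum, A. (1994). Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*
- Blum, A., Kalai, A., Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*.
- Christiano, P., et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Dandapanthula, S., et al. (2026). How to post-train on a surrogate: Envelope sampling mitigates reward hacking. arXiv:2610.11281.
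- Fluri, L., Lang, L., Abate, A., Forré, P., Krueger, D., Skalse, J. (2025). The perils of optimizing learned reward functions: Low training error does not guarantee low regret. *ICML*. arXiv:2406.15753.
- Foster, D., Mhammedi, Z., Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
- Gao, Z., et al. (2024). REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*.
- Geist, M., Scherrer, B., Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.
- Gilbert, H., Robshaw, M., Seurin, Y. (2008). How to encrypt with the LPN problem. *ICALP*.
- Goldreich, O., Goldwasser, S., Micali, S. (1986). How to construct random functions. *JACM*.
- Golowich, N., Moitra, A., Rohatgi, D. (2024). Exploration is harder than prediction. *FOCS*.
- Håstad, J., Impagliazzo, R., Levin, L., Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*
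- Huang, A., et al. (2025). Correcting the mythos of KL-regularization. *ICLR*.
- Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S., Ma, C., Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Kalai, A., Kanade, V. (2021). Efficient learning with arbitrary covariate shift. *ALT*.
- Kalai, A., Klivans, A., Mansour, Y., Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*
- Karbasi, A., Larsen, K. G. (2024). The impossibility of parallelizing boosting. *ALT*.
- Klivans, A., Sherstov, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *JCSS*.
- Laidlaw, C., Singhal, S., Dragan, A. (2025). Correlated proxies: A new definition and improved mitigation for reward hacking. *ICLR*.
- Lyu, X., Wu, H., Yang, J. (2024). The cost of parallelizing boosting. *SODA*.
- Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.
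- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Nisan, N., Wigderson, A. (1994). Hardness vs randomness. *JCSS*.
- Rashidinejad, P., et al. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Song, Y., et al. (2023). Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*.
- Swamy, G., et al. (2025). All roads lead to likelihood. arXiv:2503.01067.
- Syed, U., Schapire, R. (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS*.
- Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.
- Xie, T., et al. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Xiong, W., et al. (2024). Iterative preference learning from human feedback. *ICML*.
- Zhan, W., et al. (2024). Provable offline preference-based reinforcement learning. *ICLR*.
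- Zhou, Y., Sekhari, A., Song, Y., Sun, W. (2024). Offline data enhanced on-policy policy gradient with provable guarantees. *ICLR*.

# Appendix

Appendix A proves the positive results and Appendix B the negative results. Appendix C combines them.

## A Requirements for safe retraining

### A.1 General MDPs

Fix a full-support policy $\pi'$ and a reward model $\hat R$. Let $\bar\lambda=\lambda/(1-\gamma)$ and $(Pv)(s,a)=\mathbb E_{s'\sim\tau(s,a)}v(s')$. The soft Bellman equation
$$
v(s)=\bar\lambda\ln\sum_a\pi'(a\mid s)\exp\Big(\frac{\hat R(s,a)+\gamma(Pv)(s,a)}{\bar\lambda}\Big)
$$
has a solution, because its right side is a $\gamma$-contraction in the supremum norm. The *soft-optimal policy* is
$$
\pi^+(a\mid s)=\pi'(a\mid s)\exp\Big(\frac{\hat R(s,a)+\gamma(Pv)(s,a)-v(s)}{\bar\lambda}\Big).
$$
It has full support.

**Lemma A.1.** *Let $\Delta=\hat R-R$, and suppose that $\Delta\le b$ for some $b>0$. Then $\pi^+$ maximizes $V_{\hat R}(\cdot)-\lambda\,\mathrm{KL}(\cdot\|\pi')$, and every policy $\pi$ satisfies*
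$$
V_R(\pi)-V_R(\pi^+)\le\lambda\big[\mathrm{KL}(\pi\|\pi')-\mathrm{KL}(\pi\|\pi^+)\big]+\mathbb E_{D^\pi}|\Delta|+\frac\lambda b\big(e^{b/\lambda}-1\big)\,\mathbb E_{D^{\pi'}}|\Delta| .
$$

*Proof.* Let $F(\pi)=V_{\hat R}(\pi)-\lambda\,\mathrm{KL}(\pi\|\pi')$. By the definition of $\pi^+$,
$$
\hat R-\bar\lambda\ln\frac\pi{\pi'}=v-\gamma Pv-\bar\lambda\ln\frac\pi{\pi^+}.
$$
Under $D^\pi$, the expectation of $v-\gamma Pv$ telescopes to $(1-\gamma)\mathbb E_{\mu_0}v$, which does not depend on $\pi$. Hence
$$
F(\pi^+)=F(\pi)+\lambda\,\mathrm{KL}(\pi\|\pi^+). \tag{5}
$$
In particular, $\pi^+$ maximizes $F$.

Next, stop a trajectory at an independent time that equals $i$ with probability $(1-\gamma)\gamma^i$. Step $i$ is reached with probability $\gamma^i$. By the chain rule, the divergence between the stopped trajectories of $\pi^+$ and $\pi'$ is $\mathrm{KL}(\pi^+\|\pi')$. Their final state-action pairs have laws $D^{\pi^+}$ and $D^{\pi'}$. Data processing gives $D_{\mathrm{KL}}(D^{\pi^+}\|D^{\pi'})\le\mathrm{KL}(\pi^+\|\pi')$, and the Donsker–Varadhan inequality then gives
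$$
\mathbb E_{D^{\pi^+}}\Delta\le\lambda\,\mathrm{KL}(\pi^+\|\pi')+\lambda\ln\mathbb E_{D^{\pi'}}e^{\Delta/\lambda}.
$$
By convexity, $e^{u/\lambda}\le1+(e^{b/\lambda}-1)|u|/b$ for all $u\le b$. Using $\ln(1+x)\le x$, we obtain
$$
V_R(\pi^+)=V_{\hat R}(\pi^+)-\mathbb E_{D^{\pi^+}}\Delta\ \ge\ F(\pi^+)-\frac\lambda b\big(e^{b/\lambda}-1\big)\,\mathbb E_{D^{\pi'}}|\Delta| .
$$
Substitute (5), and use $V_{\hat R}(\pi)\ge V_R(\pi)-\mathbb E_{D^\pi}|\Delta|$. ∎

**Proof of Theorem 3.1.** By (1), the error of $\hat R_t$ is at most $2\epsilon$ under $D^{\pi_{t-1}}$ and at most $2C\epsilon$ under $D^{\pi^*}$. Lemma A.1 with $b=1$ and $\pi=\pi^*$ gives
$$
\mathrm{Reg}(\pi_t)\le\lambda\big[\mathrm{KL}(\pi^*\|\pi_{t-1})-\mathrm{KL}(\pi^*\|\pi_t)\big]+2C\epsilon+\zeta .
$$
Summing over $t$ proves the first bound.

The same lemma with $\pi=\pi_{t-1}$ gives $V_R(\pi_{t-1})-V_R(\pi_t)\le2\epsilon+\zeta\le2\zeta$. Therefore $\mathrm{Reg}(\pi_k)\le\mathrm{Reg}(\pi_t)+2(k-t)\zeta$. Averaging over $t$ proves the second bound.

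All these inequalities are linear in the errors, so they also hold in expectation. ∎

### A.2 Contextual bandits

**Proof of Proposition 3.2.** For $u\in[0,1)$, define
$$
U_0(s,u)=\mathcal A,\qquad U_t(s,u)=\{a\in U_{t-1}(s,u):\hat R_t(s,a)>u\}.
$$
The policy $\pi_{t-1}$ draws $u$ uniformly from $[0,1)$ and then draws $a$ uniformly from $U_{t-1}(s,u)$. If this set is empty, it acts arbitrarily.

Let $e_t(s,u)$ be the average of $|\hat R_t-R|$ over $U_{t-1}(s,u)$, taken to be zero for an empty set. By (1),
$$
\mathbb E_{s\sim\mu_0}\int_0^1e_t(s,u)\,du\le2\epsilon .
$$

Let $v(s)=\max_a\min_t\hat R_t(s,a)$ and $\alpha=2\sqrt{k\epsilon A^{1/k}}$. The output policy draws $u$ uniformly from $[v(s)-\alpha,v(s))$.

- If $u<0$, it acts arbitrarily, and its reward exceeds $u$.
- If $u\ge0$, then $U_k(s,u)$ is nonempty. Hence some $t$ satisfies $|U_{t-1}(s,u)|\le A^{1/k}|U_t(s,u)|$. The policy plays uniformly on $U_t(s,u)$, and its mean reward is at least $u-A^{1/k}e_t(s,u)$.

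Bound $e_t$ by $e_1+\dots+e_k$, and average over $u$ and $s$. This gives
$$
V_R(\hat\pi)\ge\mathbb E\,v(s)-\frac\alpha2-\frac{2k\epsilon A^{1/k}}{\alpha}=\mathbb E\,v(s)-\alpha .
$$
Finally,
$$
\mathbb E\,v(s)\ge\mathbb E_{D^{\pi^*}}\min_t\hat R_t\ge V_R(\pi^*)-\sum_t\mathbb E_{D^{\pi^*}}|\hat R_t-R|\ge V_R(\pi^*)-2kC\epsilon .
$$
For fixed $\alpha$, the argument is linear in the errors, which gives the statement in expectation. ∎

### A.3 Preference feedback

**Proof of Proposition 6.1.** Let $g=\hat R_t-R$. On $[-1,1]$ we have $\sigma'\ge0.19$. Pinsker's and Jensen's inequalities therefore give
$$
\mathbb E\,|g(s,a)-g(s,a')|\le\frac{\sqrt{\epsilon/2}}{0.19}\le4\sqrt\epsilon .
$$
Let $c(s)=\mathbb E_{a'\sim\pi_{t-1}(\cdot\mid s)}\,g(s,a')$ and $\Delta=g-c$. Then $\Delta\le2$, and $\mathbb E_{D_t}|\Delta|\le4\sqrt\epsilon$ by Jensen's inequality.

In a contextual bandit, replacing $\hat R_t$ by $\hat R_t-c$ does not change $\pi_t$. Apply Lemma A.1 to this shifted model with $b=2$, and sum over $t$. The average regret is at most
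$$
\frac{\lambda K}k+8C\sqrt\epsilon+4\lambda e^{2/\lambda}\sqrt\epsilon .
$$
Substituting $\lambda=5/\ln(1/\epsilon)$ finishes the proof. ∎

## B Existence of error-regret mismatch

### B.1 Layered instances

We use a private-key encryption scheme for single bits, with uniform keys and error-free decryption. It is *$(T',\nu)$-secure* if, for every message of at most $T'$ bits, no circuit of size $T'$ distinguishes its bitwise encryption from that of the all-zero message with advantage greater than $\nu$.

**Actions.** Fix $k$ and $A$, and a real number $B\ge2$. Let $m=\lceil\log_2A\rceil$. By Bertrand's postulate, there is a prime $Q$ with
$$
m\log_2B\le Q\le2\lceil m\log_2B\rceil .
$$
Identify each action with the polynomial over $\mathbb F_Q$ whose coefficients are its $m$ binary digits. Let
$$
\Gamma_a=\{(u,a(u)):u\in\mathbb F_Q\}
$$
be its graph. Each graph has $Q$ points, and two distinct graphs share fewer than $m$ points.

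**States.** An instance is specified by independent keys $z_1,\dots,z_{k+1}$. A state and its demonstration are generated as follows.

1. Draw an action $a^*$ uniformly.
2. Draw tables $w_1,\dots,w_{k+1}\in\{0,1\}^{\mathbb F_Q\times\mathbb F_Q}$. Entries on $\Gamma_{a^*}$ are zero. All other entries are independent, and are zero with probability $B^{-1/Q}$.
3. The state $s$ consists of the entrywise encryptions of $w_j$ under $z_j$, for all $j$.

Let $D$ be the law of $(s,a^*)$. This determines $\mu_0$ and $\pi^*$. An action $a$ *passes level $j$* if $w_j$ vanishes on $\Gamma_a$, and *fails* it otherwise.

**Lemma B.1.**

1. *Conditionally on $a^*$ and the other tables, any fixed $a\ne a^*$ passes level $j$ with probability at most $2/B$.*
2. *Any guess of $a^*$ that is computed from $w_1,\dots,w_k$ and independent randomness is correct with probability at most $B^k/A$.*

*Proof.* At least $Q-m$ points of $\Gamma_a$ lie outside $\Gamma_{a^*}$. The probability in the first claim is thus at most $B^{-1}B^{m/Q}\le2/B$.

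For the second claim, let $P_0$ be the law of a table whose entries are all independent and zero with probability $B^{-1/Q}$. Given $a^*=a$, each table has law $P_0$ conditioned on an event of probability $1/B$. Its law is therefore at most $B\cdot P_0$. A deterministic guess $g$ succeeds with probability at most
$$
\frac1A\sum_a\ \sum_{(w_1,\dots,w_k):\,g=a}B^k\prod_{j=1}^kP_0(w_j)\le\frac{B^k}A .
$$
Randomized guesses follow by averaging. ∎

**Rewards.** A family of rewards indexed by the keys is *$\eta$-layered* if it has the following properties on the support of $\mu_0$.

- **(L1)** An action that passes every level has reward $1$.
- **(L2)** For each $j$, there is a circuit $\mathrm{Ans}_j$ that, given $z_1,\dots,z_j$, $s$ and $a$, outputs $R(s,a)$ whenever $a$ fails one of the levels $1,\dots,j$.
- **(L3)** For all keys, with probability at least $1-\eta$ over $s$, every action that fails some level has reward at most $\eta$.

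By (L1), each choice of keys gives a demonstration instance. Let $M\ge2$ bound $k$, $Q$, the length of a state, and the sizes of the circuits $\mathrm{Ans}_j$.

### B.2 Each round reveals at most one level

**Lemma B.2.** *There is an absolute constant $c$ such that the following holds. If the rewards are $\eta$-layered and the encryption is $((TM)^c,\nu)$-secure, then every $(k,n)$-learner of size $T$ has expected reward at most*
$$
\frac{2kn+2}{B}+\frac{B^k}{A}+2\eta+(k+1)\nu ,
$$
*on average over the keys.*

*Proof.* Let $(s_i,a_i^*)$ be the training samples. Their rewards are all $1$. Let $s$ be the test state and $\hat a$ the learner's output.

*An auxiliary experiment.* In round $j$, answer a query $(i,a)$ by $1$ if $a=a_i^*$, and by $\mathrm{Ans}_j(z_1,\dots,z_j,s_i,a)$ otherwise. In this experiment, define the following events.

- For $j\le k$, the event $E_j$ is that some query $(i,a)$ of round $j$ has $a\ne a_i^*$ and passes level $j$ in $s_i$.
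- The event $E_{k+1}$ is that $\hat a$ passes level $k+1$ in $s$.

Run the real and auxiliary experiments with the same randomness. If none of $E_1,\dots,E_k$ occurs, then (L1) and (L2) show, by induction over the rounds, that all answers agree. The outputs then agree as well. By (L3), the expected reward in the real experiment is at most
$$
2\eta+\sum_{j=1}^{k+1}\Pr(E_j). \tag{6}
$$

*Erasing one level.* Fix $j\le k+1$. Stop the auxiliary experiment when the learner submits its queries for round $j$, or its output if $j=k+1$. The answers given up to this point use only the keys $z_1,\dots,z_{j-1}$. The event $E_j$ can be checked from the tables and the demonstrated actions, without using $z_j$.

Replace every level-$j$ ciphertext in every state by an encryption of zero under $z_j$. Keep the original tables in the definition of $E_j$. Write $\Pr'$ for probabilities in the resulting experiment. We claim that
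$$
\Pr(E_j)\le\Pr\nolimits'(E_j)+\nu .
$$
To see this, fix the tables, the demonstrated actions, the other keys, the ciphertexts at other levels, and the learner's random bits. The level-$j$ ciphertexts now encrypt a fixed message of at most $(T+1)Q^2$ bits under a uniform key. A circuit of size $(TM)^c$, with the fixed values built in, can take these ciphertexts as input, run the stopped experiment, and test $E_j$. Security bounds its advantage by $\nu$. Averaging over the fixed values proves the claim.

*The rounds $j\le k$.* Under $\Pr'$, the learner's view is independent of the level-$j$ tables, conditionally on the demonstrated actions. Lemma B.1(1) and a union bound over the $n$ queries give $\Pr'(E_j)\le2n/B$.

*The output.* Let $j=k+1$, and let $a^*,w_1,\dots,w_{k+1}$ be the variables underlying the test state. Under $\Pr'$, the output is a function of $w_1,\dots,w_k$ and of randomness that is independent of all these variables. By Lemma B.1(2), $\hat a=a^*$ with probability at most $B^k/A$. Given $a^*$, the output is independent of $w_{k+1}$. Lemma B.1(1) therefore gives
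$$
\Pr\nolimits'(E_{k+1})\le\frac{B^k}A+\frac2B .
$$
Substituting these bounds in (6) proves the lemma. ∎

Now choose $B=(\delta A)^{1/k}$. Condition (4) gives $B\ge kn/\delta\ge2$, and the bound of Lemma B.2 is at most
$$
5\delta+2\eta+(k+1)\nu. \tag{7}
$$
If $2\eta+(k+1)\nu\le\delta$, then every learner has expected regret at least $1-6\delta$ for some choice of keys. It remains to construct layered rewards that are easy to learn.

### B.3 Rewards from one-way functions

**Proof of Theorem 4.2.** One-way functions yield pseudorandom functions $f_z$ with $d$-bit keys and inputs (Håstad et al., 1999; Goldreich et al., 1986). Encrypt a bit $w$ as $(x,f_z(x)\oplus w)$ for uniform $x$. Decryption is error-free, and the scheme is $(T',\nu)$-secure for every polynomial $T'$, with negligible $\nu$.

Fix an efficiently invertible encoding $\mathrm{code}(j,z)\in[0,\delta/4]$ of a level and a key as a binary fraction. Define
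$$
R(s,a)=\begin{cases}1&\text{if $a$ passes every level,}\\ \mathrm{code}(j,z_j)&\text{if $j$ is the first level that $a$ fails.}\end{cases}
$$
Decryption defines the tables, and hence $R$, for every string $s$ of the right length. These rewards are $(\delta/4)$-layered with $M=\mathrm{poly}(d)$. The second claim follows from (7).

For the first claim, collect the keys that appear in the labels of $n$ samples. On a new pair $(s,a)$, predict $\mathrm{code}(j,z_j)$ for the first level $j$ that has a known key and that $a$ fails. Predict $1$ if there is no such level.

This prediction is exact unless the key of the first failed level is missing. Let $p_j$ be the probability that $j$ is the first failed level. The expected error is at most
$$
\sum_{j=1}^{k+1}p_j(1-p_j)^n\le\frac{k+1}n . \qquad\blacksquare
$$

### B.4 Linear threshold rewards

**Proof of Theorem 4.3.**

*Step 1: Parameters.* Choose $\alpha\in(\frac12,\beta)$, and then $\kappa>0$ such that
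$$
\tfrac12+\alpha\kappa<\alpha,\qquad\alpha(1+\kappa)<\beta .
$$
Let $d=\lfloor(\ln N)^{1/\alpha}\rfloor$. Then $k=O(d^{\alpha\kappa})$ and $\ln T=o(d^\beta)$. Since $B\le A\le T$, we have $Q=O(d^2)$.

*Step 2: Encryption.* Let $r=Q^2d$. To encrypt a bit $w$ under $z\in\{0,1\}^d$, output $r$ pairs $(x,y)$, where $x$ is uniform and
$$
y=\langle z,x\rangle+e+w\bmod2 .
$$
The $r$ noise bits are independent $\mathrm{Bernoulli}(\rho)$ variables, conditioned on their average being within $(1-2\rho)/(4Q)$ of $\rho$. By Hoeffding's inequality, this event has probability $1-2^{-\Omega(d)}$.

For a pair $(x,y)$, let $\ell=\langle z,x\rangle+y$, computed over the integers. Then $\ell\bmod2=e\oplus w$. Consequently, the estimate
$$
\tilde w=\frac1{1-2\rho}\Big(\frac1r\sum(\ell\bmod2)-\rho\Big),
$$
where the sum runs over the $r$ pairs, always satisfies
$$
|\tilde w-w|\le\frac1{4Q}. \tag{8}
$$
In particular, decryption is error-free.

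Without the conditioning, Assumption 4.1 makes the encryption of any fixed message indistinguishable from uniform. Restoring the conditioning costs $2^{-\Omega(d)}$ in total variation per ciphertext. The scheme is therefore $(T',3/d)$-secure whenever $\ln T'=o(d^\beta)$ and $d$ is large.

*Step 3: The reward.* Let $|z|$ be the Hamming weight of $z$. Let $I_z$ be the set of integers within distance $\sqrt d\ln d+1$ of $|z|/2$. Call a pair $(x,y)$ *typical* if $\ell\in I_z$. Call level $j$ *typical for $a$* if all pairs in the $Q$ level-$j$ ciphertexts on $\Gamma_a$ are typical.

To compute $R(s,a)$, inspect the levels $j=1,\dots,k+1$ in order.

- If level $j$ is not typical for $a$, stop with reward $1$.
- If it is typical and $a$ fails it, stop with reward $0$.
- Otherwise, continue.

If the procedure never stops, the reward is $1$.

Property (L1) is immediate. If $a$ fails one of the first $j$ levels, the procedure stops by level $j$ and uses only $z_1,\dots,z_j$. This proves (L2), with $M=\mathrm{poly}(d)$.

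Since $\langle z,x\rangle\sim\mathrm{Binomial}(|z|,\frac12)$, a pair is atypical with probability at most $2e^{-2\ln^2d}$. A state contains $(k+1)Q^2r=\mathrm{poly}(d)$ pairs. With probability $1-o(1)$ they are all typical, and then every action that fails a level has reward $0$. This proves (L3) with $\eta=o(1)$.

We have $\ln((TM)^c)=o(d^\beta)$ and $(k+1)\cdot3/d=o(1)$. Thus (7) gives the claimed regret for large $N$. It remains to show that $R$ is a linear threshold function of at most $N$ features that do not depend on the keys.

*Step 4: Polynomials for one level.* Let $P_z$ be the real polynomial of degree less than $|I_z|$ that agrees with $\ell\bmod2$ on $I_z$. Let
$$
H_z(\ell)=\prod_{i\in I_z}(\ell-i)^2 .
$$
This polynomial vanishes on $I_z$ and is at least $1$ at every other integer.

Fix the keys. For an action $a$, list the bits of the ciphertexts on $\Gamma_a$, ordered by level, then by the first coordinate in $\mathbb F_Q$, then by position in the ciphertext. Call the resulting vector $X(s,a)$. It has $(k+1)Qr(d+1)=\mathrm{poly}(d)$ entries, and each of the relevant integers $\ell$ is a linear function of it. Define two polynomials in $X$ for each level $j$.

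- $G_j$ is twice the sum of $H_{z_j}(\ell)$ over all level-$j$ pairs in $X$.
- $F_j$ is twice the sum of $\tilde w$ over the $Q$ level-$j$ ciphertexts in $X$, with $P_{z_j}(\ell)$ in place of $\ell\bmod2$.

Their coefficients depend only on the keys, and their degrees are $O(\sqrt d\ln d)$.

If level $j$ is not typical for $a$, then $G_j\ge2$. If it is typical, then $G_j=0$, and (8) shows that $F_j$ is within $\frac12$ of twice the number of ones of $w_j$ on $\Gamma_a$. In the typical case, therefore, $|F_j|\le\frac12$ when $a$ passes and $F_j\ge\frac32$ when $a$ fails.

*Step 5: Combining the levels.* Let $h=\lceil\log_2(4(k+1))\rceil$ and $\xi=2^{-h}$. The function
$$
\psi(u)=\frac{u^{2h}}{1+u^{2h}}
$$
takes values in $[0,1]$ on the whole real line. It satisfies $\psi(u)\le\xi$ for $|u|\le\frac12$, and $\psi(u)\ge1-\xi$ for $u\ge\frac32$. Define $\Phi_{k+2}=1$ and
$$
\Phi_j=\psi(G_j)+\big(1-\psi(G_j)\big)\big(1-\psi(F_j)\big)\,\Phi_{j+1}.
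$$
By induction, every $\Phi_j$ lies in $[0,1]$, however large the polynomials are. The three cases of Step 3 give the following.

- If level $j$ is not typical, then $\Phi_j\ge1-\xi$.
- If it is typical and $a$ fails it, then $\Phi_j\le\xi$.
- If it is typical and $a$ passes it, then $|\Phi_j-\Phi_{j+1}|\le\xi$.

It follows that $|\Phi_1-R(s,a)|\le(k+1)\xi\le\frac14$.

The function $\Phi_1$ is multilinear in the quantities $\psi(G_j)$ and $\psi(F_j)$. Hence
$$
W=\Big(\Phi_1-\frac12\Big)\prod_{j=1}^{k+1}\big(1+G_j^{2h}\big)\big(1+F_j^{2h}\big)
$$
is a polynomial in $X$ of degree $O(kh\sqrt d\ln d)$, with a bound that is uniform over the keys. The product is positive, so $R(s,a)=\mathbf 1[W(X(s,a))>0]$ on the support of $\mu_0$. We use this formula to define $R$ on all other states.

Let $\phi(s,a)$ list all multilinear monomials in $X(s,a)$ up to this degree bound. These features are binary and do not depend on the keys, and $W$ is a linear combination of them. The logarithm of their number is
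$$
O\big(kh\sqrt d\,\ln^2d\big)=O\big(d^{1/2+\alpha\kappa}\ln^3d\big),
$$
which is at most $d^\alpha\le\ln N$ for large $N$. Padding with zeros gives exactly $N$ features, computable in time $\mathrm{poly}(N)$. ∎

## C The optimal regret

**Proof of Proposition 5.1** (following Joshi et al., 2025). Give each $f\in\mathcal F$ the initial weight $\omega_f=1$. On a state $s$, predict an action $\hat a$ that maximizes $\sum_f\omega_ff(s,a)$. After seeing the demonstration $a^*$, multiply $\omega_f$ by $f(s,a^*)\,(2-f(s,\hat a))$. The new total weight is at most
$$
\sum_f\omega_ff(s,a^*)+\sum_f\omega_f\big(1-f(s,\hat a)\big)\le\sum_f\omega_f ,
$$
by the choice of $\hat a$.

The weight of the true reward never decreases, and it doubles whenever $R(s,\hat a)=0$. There are therefore at most $\log_2|\mathcal F|$ such mistakes. Choosing one of the $n$ intermediate prediction rules uniformly at random gives expected regret at most $\log_2|\mathcal F|/n$. ∎

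**Proof of Theorem 5.2.** Let $\kappa$ be half the constant of Theorem 4.3. The assumptions imply $k\ln n\le(\ln N)^{1+\kappa}$ and $k\le(\ln N)^\kappa$.

*(a)* In each round, draw $n$ independent samples from $D_t$ and fit a linear threshold reward. The on-policy samples use fresh states from $D$ and require at most $n$ labels. Apply Theorem 3.1 with $C=1$ and $\epsilon=N^2/n$.

Since $N^2\le n^{\delta/6}$ and $\lambda\le1$ for large $N$,
$$
2\epsilon\le\zeta\le2N^2n^{-\delta/3}\le2n^{-\delta/6}\le2N^{-2}.
$$
Using $1/(1-\delta/3)\le1+\delta/2$, we obtain
$$
\mathbb E\,\mathrm{Reg}(\pi_k)\le\Big(1+\frac\delta2\Big)\frac K{k\ln n}+\frac{2(k+1)}{N^2}\le(1+\delta)\frac K{k\ln n}.
$$
The last step holds for large $N$, because $K\ge1$ and $k\ln n$ is polylogarithmic in $N$. The regret is also at most $1$, which proves (a).

*(b)* Let $\delta'=\delta/12$ and $A=\lceil(kn/\delta')^k/\delta'\rceil$. Then (4) holds with $\delta'$. For large $N$,
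$$
\ln A\le(1+\delta/2)\,k\ln n ,
$$
and in particular $A\le n^{2k}\le T$. Take the instances of Theorem 4.3 with parameter $\delta'$ and $N-1$ features.

Add a state $s_\circ$ in which every action has reward $1$ and $\pi^*$ is uniform. One further feature, the indicator of $s_\circ$, keeps the reward a linear threshold function. Let
$$
q=\min\{1,\ K/\ln A\}.
$$
Draw the state from the original distribution with probability $q$, and let it equal $s_\circ$ otherwise. In the new instance, $\mathrm{KL}(\pi^*\|\pi_0)\le q\ln A\le K$.

A $(k,n)$-learner of size $T$ for the new instances yields a $(k,n)$-learner of size $\mathrm{poly}(T)$ for the original ones. The latter replaces each training sample, independently with probability $1-q$, by $s_\circ$ and a uniform action, and answers queries at $s_\circ$ itself. Because we halved $\kappa$, Theorem 4.3 applies to this learner. Its expected regret is thus at least $1-\delta/2$ for some keys.

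No regret is incurred at $s_\circ$. For those keys, the given learner therefore has expected regret at least
$$
q\Big(1-\frac\delta2\Big)\ge\frac{1-\delta/2}{1+\delta/2}\,L^*\ge(1-\delta)L^* .
$$

*(c)* Apply Proposition 5.1 to the class of at most $2^{N^2}$ linear threshold rewards. ∎
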